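# A Sharp Threshold for Identifying Latent States by Isometric Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent models of cell dynamics are interpretable only if their coordinates are identifiable. The scIFLF model of Sun and Zhang derives identifiability from an exactly isometric decoder, but it is trained with a penalty on the decoder's stretch in random directions. We ask how small that penalty must be. In latent dimension $d$, its Jacobian form has an exact threshold, $\ell_d=2/((d-1)(d+2))$. At any fixed fraction of $\ell_d$, every injective decoder recovers the latent states up to a similarity, with squared Jacobian error $O(d^{-1/2})$ per coordinate. This rate is optimal. The result allows multimodal latent densities and needs no bound on the decoder's condition number. At any level above $\ell_d$, the true state can be arbitrarily close to any prescribed function of the learned code. We also show that a two-point version of the penalty tolerates losses of order $1/d$, without injectivity or continuity.

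## 1 Introduction

Reading gene regulation from a learned flow requires that its latent coordinates be determined by the data. Sun and Zhang [1] prove that scIFLF determines them up to a similarity. Their proof starts from an exactly isometric decoder, and their later conclusions rest on that step.

Training does not produce exact isometry. It reduces the squared coefficient of variation of a random Rayleigh quotient of the decoder, in a latent space of default dimension $128$. In high dimension such quotients concentrate, so **a badly distorted decoder can have a small loss**. This raises the question of which values of the loss certify that the latent states have been recovered.

We make three contributions. (1) We find the exact threshold in every dimension $d\ge2$. For $d=128$ it is about $1.2\times10^{-4}$. (2) Below the threshold we prove a recovery bound with optimal dependence on $d$, and above it we prove complete failure. (3) We give a modified objective, using the same number of decoder evaluations, whose tolerance is larger by a factor of order $d$ at a fixed probe size.

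## 2 Related Work

**Identifiability from Isometry.** Isometric regularizers were developed in [2], and exact identifiability under isometry appears in [1, 3]. The closest robust result is that of Buchholz and Schölkopf [4]. Its constant depends on the dimension in an unspecified way, and its distortion measure also controls the inverse Jacobian. Nelson et al. [5] use pointwise bi-Lipschitz bounds. The loss of [1] supplies neither kind of control. To our knowledge, the threshold found here is new.

**Geometric Rigidity.** The estimate of Friesecke, James and Müller [6] and its extension to manifolds [7] concern a fixed dimension. Carrapatoso et al. [8] prove linearized inequalities for probability measures, with optimal Gaussian constants. Luckhaus and Zemas [9] combine a volume constraint with a spectral gap for maps on spheres, and our rigidity proof shares that idea. The new difficulty is that volume is controlled only on a possibly small fraction of the population.

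**Techniques.** We use the refined Poincaré inequality of [10, 11], the spectral gap of the proximal sampler [12], and a change-of-variables inequality familiar from Wiener space [13]. Our counterexamples use rapid oscillations in the spirit of Nash [14]. The two-point estimate starts from the double centering of classical scaling, whose stability is studied in [15].

## 3 Model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The variance of a vector or matrix is the sum of the variances of its entries. Throughout, $d\ge2$ and $C$ denotes an absolute constant.

**True and Learned Coordinates.** As in [1], the true decoder $\Phi$ is a smooth embedding of $\mathbb R^d$ with $J_\Phi^\top J_\Phi=\eta^2I$. A learned decoder $\tilde\Phi$ takes values in the same data manifold. The map
$$T=\Phi^{-1}\circ\tilde\Phi:\mathbb R^d\to\mathbb R^d$$
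sends a cell's learned code $Z\sim\rho$ to its true state. It satisfies $J_{\tilde\Phi}^\top J_{\tilde\Phi}=\eta^2J_T^\top J_T$.

**Isometric Loss.** Let $\omega$ be a uniform unit vector independent of $Z$. The loss in Equations (29)–(30) of [1] is a finite-difference approximation of
$$\mathcal L_0(T)=\frac{\operatorname{Var}r}{(\mathbb Er)^2},\qquad r=|J_T(Z)\,\omega|^2,$$
defined when $0<\mathbb Er^2<\infty$. It is scale invariant and can be computed from $\tilde\Phi$ alone. Minimizing a quadratic gives
$$\frac{\mathcal L_0}{1+\mathcal L_0}=\min_{c>0}\mathbb E(cr-1)^2. \tag{1}$$

**Recovery Errors.** With infima over $\lambda>0$ and $Q\in O(d)$, set
$$\mathrm{Pos}(T)=\frac1d\inf\operatorname{Var}\big(\lambda T(Z)-QZ\big)=\frac1d\Big(\operatorname{Var}Z-\frac{\|\operatorname{Cov}(T(Z),Z)\|_*^2}{\operatorname{Var}T(Z)}\Big),$$
$$\mathrm{Jac}(T)=\frac1d\inf\mathbb E\|\lambda J_T-Q\|^2=1-\frac{\|\mathbb EJ_T\|_*^2}{d\,\mathbb E\|J_T\|^2}.$$
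The first is the error in the latent states. The second is the relative error in the decoder Jacobian, through which [1] lifts latent interactions to genes.

## 4 Identifiability Theory

One might expect recovery to degrade gradually as the loss grows. In high dimension it is **nearly perfect up to a critical value and absent beyond it**.

### 4.1 Assumptions & Threshold Theorem

**Assumption 1** (Injectivity). *$T$ is injective and $C^1$.*

This is also assumed in [1]. Without it, the fold $z\mapsto(|z_1|,\dots,|z_d|)$ would have zero loss.

**Assumption 2** (Connectivity). *For all locally Lipschitz $f$, $\operatorname{Var}_\rho f\le C_P\,\mathbb E_\rho|\nabla f|^2$.*

**Assumption 3** (Regularity). *$\rho=e^{-V}$ with $V$ smooth and $\|\nabla^2V\|_{\rm op}\le L$.*

These quantify the connectedness and positivity assumed in [1]. They hold for every finite Gaussian mixture with a common nonsingular covariance. Put $\kappa=1+LC_P$, which equals $2$ for an isotropic Gaussian.

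**Theorem 1** (Identifiability Threshold). *Let $\rho$ satisfy Assumptions 2 and 3, and let*
$$\ell_d=\frac{2}{(d-1)(d+2)}.$$

*(i) **Rigidity.** If $T$ satisfies Assumption 1 and $\mathcal L_0(T)<\ell_d$, then*
$$\mathrm{Jac}(T)\le\frac{C\kappa^{3/2}}{\sqrt d}\sqrt{\frac{\mathcal L_0(T)}{\ell_d-\mathcal L_0(T)}},\qquad \mathrm{Pos}(T)\le C_P\,\mathrm{Jac}(T).$$
*For each $\ell<\ell_d$, such maps with $\mathcal L_0\le\ell$ are nowhere dense in $L^2(\rho;\mathbb R^d)$.*

*(ii) **Flexibility.** For each $\ell>\ell_d$, smooth diffeomorphisms with $\mathcal L_0<\ell$ are dense in $L^2(\rho;\mathbb R^d)$.*

*(iii) **Optimal rate.** For each $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. For every $d\ge3$ and $\rho=\mathcal N(0,I_d)$, some smooth diffeomorphism has $\mathcal L_0\le\tau\ell_d$ and $\mathrm{Jac}\ge c_\tau/\sqrt d$.*

Appendix A contains the proof.

### 4.2 Interpretation

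**Remark 1** (A Zero–One Law). For standard Gaussian codes, consider the supremum of $\mathrm{Pos}$ over injective $C^1$ maps with $\mathcal L_0\le c\,\ell_d$. If $c<1$, it tends to $0$ as $d\to\infty$. If $c>1$, it equals $1$, the error of a constant guess. For the latter, use (ii) to approximate the fold, which is uncorrelated with $Z$.

**Remark 2** (Meaning of the Threshold). The number $\ell_d$ is the loss of a projection that drops one coordinate. Flattening one direction makes room to fold all the others:
$$T(z)=(0,|z_1|,\dots,|z_{d-1}|)+\varepsilon z.$$
This map is triangular, hence injective, and its loss tends to $\ell_d$ as $\varepsilon\downarrow0$. Below $\ell_d$, a positive fraction of cells must have no flattened direction. The proof of (i) shows that this fraction constrains the whole population.

**Remark 3** (Frobenius Penalty). The penalty $\theta=\mathbb E\|J_T^\top J_T-I\|^2$ has threshold $1$. The proof of (i) applies unchanged and gives $\mathrm{Jac}\le C\kappa^{3/2}\sqrt{\theta/(d(1-\theta))}$ for $\theta<1$. The maps built for (ii) have $\theta\to1$ after rescaling.

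## 5 Training Objective

Finite differences are used in [1] to avoid computing Jacobians. Taken symmetrically, they can certify more than the Jacobian does.

**Two-Point Loss.** Draw $X=Z+\sigma\xi$ and $X'=Z+\sigma\xi'$ with independent standard Gaussians $\xi,\xi'$. Put
$$r=\frac{|T(X)-T(X')|^2}{|X-X'|^2}.$$
Let $\mathcal L_\sigma(T)$ be the squared coefficient of variation of $r$ when pairs are weighted by $|X-X'|^4$. For Lipschitz $C^1$ maps, $\mathcal L_\sigma\to\mathcal L_0$ as $\sigma\to0$.

This loss is computable from $\tilde\Phi$ if decoded distances are measured along the data manifold. Ambient distances suffice under the pairwise-distance form of Assumption 1 of [1], which makes $\Phi$ affine.

**Theorem 2** (Two-Point Identifiability). *Let $\rho$ be any probability measure satisfying Assumption 2, and let $T$ be any Borel map with finite $\mathcal L_\sigma$. With the error evaluated at $X$,*
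$$\mathrm{Pos}(T)\le3(d+2)\,\frac{(C_P+\sigma^2)^2}{\sigma^2}\,\mathcal L_\sigma(T).$$
*For even $d$, $C_P=1$ and $\sigma$ below an absolute constant, this bound is optimal up to an absolute factor.*

The proof is in Appendix B. For $\sigma^2\le C_P$, the tolerated loss has order $\sigma^2/(C_Pd)$, which exceeds $\ell_d$ once $\sigma^2\gg C_P/d$.

## 6 Discussion

**Conclusion.** The attained isometric loss can serve as a certificate of identifiability, but it must be compared with $\ell_d$. In dimension $128$, a Jacobian loss of $2\times10^{-4}$ is compatible with an arbitrary relation between learned and true states.

**Limitations and Prospects.** These are population results with exact reconstruction, and the constant $C\kappa^{3/2}$ is not optimized. They concern latent states and decoder Jacobians, and we claim no corresponding threshold for the feedback matrix of [1]. The one-sided difference implemented in [1] is analyzed only in its small-step limit. Part (iii) shows optimality for $\mathrm{Jac}$, and we do not know whether $\mathrm{Pos}$ decays faster.

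# Appendix

## A Details on Identifiability Theory

### A.1 Preliminaries

Let $Y=Z+\xi$, where $\xi$ is an independent standard Gaussian. Under Assumption 2, the law of $Y$ has Poincaré constant at most $1+C_P$, by tensorization. By [12], the operator $f\mapsto\mathbb E[\mathbb E[f(Z)\mid Y]\mid Z]$ has norm at most $C_P/(1+C_P)$ on mean-zero functions in $L^2(\rho)$. Hence
$$\operatorname{Var}f(Z)\le(1+C_P)\,\mathbb E\operatorname{Var}(f(Z)\mid Y). \tag{2}$$

**Lemma 3** (Refined Poincaré Inequality; cf. [10, 11]). *For a probability density $e^{-U}$ with $U$ smooth and $\nabla^2U\succeq mI$, $m>0$,*
$$m\operatorname{Var}f\le|\mathbb E\nabla f|^2+\tfrac12\operatorname{Var}\nabla f .$$

*Proof.* Let $\mathcal Ag=-\Delta g+\nabla U\cdot\nabla g$. The functions $\mathcal Ag$ with $g\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(e^{-U})$ [10]. Bochner's identity and the ordinary Poincaré inequality, with constant $1/m$, give
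$$\mathbb E(\mathcal Ag)^2\ge\mathbb E\|\nabla^2g\|^2+m\,\mathbb E|\nabla g|^2\ge m\big(2\operatorname{Var}\nabla g+|\mathbb E\nabla g|^2\big).$$
Insert this in $\operatorname{Var}f=\sup_g\,[2\,\mathbb E(\nabla f\cdot\nabla g)-\mathbb E(\mathcal Ag)^2]$. Maximizing separately over the mean and the centered part of $\nabla g$ gives the claim. □

**Lemma 4** (Concentration of Inner Products). *Consider a measure on $\mathbb R^d$ with Poincaré constant at most $2$, and write $[f]=(\mathbb E\|J_f\|_{\rm op}^4)^{1/4}$. Mean-zero $C^1$ maps $f,g:\mathbb R^d\to\mathbb R^d$ satisfy*
$$\operatorname{Var}(f\cdot g)\le48\,d\,[f]^2[g]^2 .$$

*Proof.* Let $M=(\mathbb E|f|^4)^{1/2}$. The Poincaré inequality gives $\mathbb E|f|^2\le2d[f]^2$ and $\operatorname{Var}|f|^2\le8M[f]^2$. Thus $M^2\le4d^2[f]^4+8M[f]^2$, so $M\le6d[f]^2$. Truncating $|f|$ first justifies the finiteness of $M$. The same bound holds for $g$. Now apply the Poincaré inequality to $f\cdot g$, using $|\nabla(f\cdot g)|\le\|J_f\|_{\rm op}|g|+\|J_g\|_{\rm op}|f|$ and Cauchy–Schwarz. □

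### A.2 Proof of Theorem 1(i)

**Step 1: A Well-Conditioned Set.** Rescale $T$ so that the minimum in (1) occurs at $c=1$. Put $F=J_T$, $H=F^\top F-I$ and $n=d(d+1)/2$. The fourth moments of $\omega$ give
$$w:=n\,\mathbb E_\omega(r-1)^2=\frac{d+1}{2(d+2)}\big(2\|H\|^2+(\operatorname{tr}H)^2\big). \tag{3}$$

Write $H=tI+H_0$ with $\operatorname{tr}H_0=0$. The bracket in (3) equals $2\|H_0\|^2+d(d+2)t^2$, and $\|H\|_{\rm op}\le|t|+\sqrt{(d-1)/d}\,\|H_0\|$. Since
$$\frac1{d(d+2)}+\frac{d-1}{2d}=\frac{d+1}{2(d+2)},$$
Cauchy–Schwarz yields the first of the bounds
$$\|H\|_{\rm op}^2\le w,\qquad \operatorname{dist}^2(F,O(d))\le\|H\|^2\le2w. \tag{4}$$
The others follow from (3) and from $|s-1|\le|s^2-1|$ for $s\ge0$. The estimates below use only (4), so they also apply to $w=\|H\|^2$, as claimed in Remark 3.

Because $\ell_d=1/(n-1)$, we have
$$\theta:=\mathbb Ew=\frac{n\mathcal L_0}{1+\mathcal L_0}<1,\qquad a:=\frac{\theta}{1-\theta}\le\frac32\,\frac{\mathcal L_0}{\ell_d-\mathcal L_0}.$$
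Let $S=\{w\le(1+\theta)/2\}$, $p=\rho(S)$ and $q=1-p$. Markov's inequality gives
$$p\ge\frac{1-\theta}{1+\theta},\qquad q\le2ap,\qquad\theta\le2ap. \tag{5}$$

On $S$, the eigenvalues $h_i$ of $H$ satisfy $1+h_i\ge(1-\theta)/4$, by (4). Therefore, on $S$,
$$W:=\operatorname{tr}H-\log\det(I+H)\le\sum_i\frac{h_i^2}{1+h_i}\le\frac{8w}{1-\theta}.$$
Since $S$ is a sublevel set of $w$, we have $\mathbb E[w1_S]\le p\theta$. Hence
$$\mathbb E[W1_S]\le8ap. \tag{6}$$

**Step 2: Localization.** Dilate the domain and range by a common factor so that $L=1/20$. This preserves $\kappa$ and the law of $F$, and gives $1+C_P\le20\kappa$.

Given $Y=y$, the code $Z$ has density $e^{-V_y}$, where $V_y(z)=V(z)+|z-y|^2/2+\text{const}$. Thus
$$\tfrac{19}{20}I\preceq\nabla^2V_y\preceq\tfrac{21}{20}I.$$
Write $\mathbb E_y$ for this conditional expectation. The density $e^{-V_y}$ is $\rho$ times a Gaussian factor, so $F$, $T$ and $\nabla V_y$ have finite fourth moments under it. This justifies the differentiations and integrations by parts below.

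Let $A(y)=\mathbb E_yF$ and $D(y)=\operatorname{Var}_yF$. Choose measurably an orthogonal matrix $Q=Q(y)$ nearest to $A$, and define
$$u(z)=Q^\top(T(z)-\mathbb E_yT)-(z-\mathbb E_yZ),\qquad R=\tfrac12\operatorname{tr}H-\nabla V_y\cdot u-\tfrac{21}{40}|u|^2 .$$
We will show that the mean of $R$ controls $D$, that $R$ is small on average over $S$, and that $R$ concentrates.

Integration by parts gives $\mathbb E_y[\nabla V_y\cdot u]=\mathbb E_y\operatorname{tr}J_u$. Also $\operatorname{tr}H=2\operatorname{tr}J_u+\|J_u\|^2$. With $b=\|A-Q\|$, Lemma 3 gives
$$\mathbb E_yR=\tfrac12(D+b^2)-\tfrac{21}{40}\mathbb E_y|u|^2\ge\tfrac12(D+b^2)-\tfrac{21}{38}\big(b^2+\tfrac12D\big)=\tfrac{17}{76}D-\tfrac1{19}b^2 .$$
By (4), $b^2\le2D+4\,\mathbb E_yw$. Therefore
$$\mathbb E_yR\ge D(y)/9-\mathbb E_yw. \tag{7}$$

**Step 3: The Volume Constraint.** The map $z\mapsto z+u(z)$ is injective, so the area formula gives
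$$\int_S e^{-V_y(z+u(z))}\,|\det F(z)|\,dz\le1 .$$
On $S$ we have $\log|\det F|=(\operatorname{tr}H-W)/2$. The upper bound on $\nabla^2V_y$ then yields $\mathbb E_y[e^{R-W/2}1_S]\le1$. Use $x\le e^x-1$, average over $Y$, and apply (5) and (6):
$$\mathbb E[R1_S]\le q+\tfrac12\mathbb E[W1_S]\le6ap .$$

Set $R'=R-\mathbb E_YR+D(Y)/9$. By (7), $R'\le R+\mathbb E_Yw$, so $\mathbb E[R'1_S]\le6ap+\theta\le8ap$. On the other hand, Cauchy–Schwarz gives
$$\mathbb E[R'1_S]\ge p\,\mathbb ER'-\sqrt{pq\operatorname{Var}R'}.$$
Dividing by $p$, we obtain
$$\tfrac19\,\mathbb ED(Y)=\mathbb ER'\le8a+\sqrt{2a\operatorname{Var}R'} . \tag{8}$$

**Step 4: Concentration.** We have $\operatorname{Var}R'=\mathbb E\operatorname{Var}_YR+\operatorname{Var}D(Y)/81$. We bound both terms by $C\kappa d$.

Let $s(y)=\mathbb E_y(1+\|F\|_{\rm op})^4$. By (4), $\mathbb Es(Y)\le C$ and $\mathbb E(\operatorname{tr}H)^2\le2d$. Under $\mathbb E_y$, the maps $u$ and $\nabla V_y$ have mean zero, with $[u]^4\le s(y)$ and $[\nabla V_y]\le2$. Applying Lemma 4 to $\nabla V_y\cdot u$ and $u\cdot u$ gives
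$$\mathbb E\operatorname{Var}_YR\le Cd.$$

Next, $D(y)=d+\mathbb E_y\operatorname{tr}H-\|A(y)\|^2$, and the middle term has variance at most $2d$. For the last term, fix $y$ and a unit vector $\nu$. Put $f=A(y)^\top(T-\mathbb E_yT)$, so that $\mathbb E_yf=0$ and $[f]^2\le s(y)$. Differentiating the conditional density gives $\partial_\nu A=\operatorname{Cov}_y(F,\nu\cdot Z)$. Integration by parts then gives
$$\tfrac12\partial_\nu\|A\|^2=\operatorname{Cov}_y(\operatorname{div}f,\ \nu\cdot Z)=\operatorname{Cov}_y(f\cdot\nabla V_y,\ \nu\cdot Z).$$
Since $\operatorname{Var}_y(\nu\cdot Z)\le2$, Lemma 4 shows that $\big|\nabla\|A\|^2\big|^2\le Cd\,s(y)$. The Poincaré inequality for $Y$ now gives $\operatorname{Var}D(Y)\le C\kappa d$.

**Step 5: Global Alignment.** Combining (2), (8) and Step 4,
$$\operatorname{Var}_\rho F\le C\kappa\big(a+\sqrt{\kappa da}\big).$$
If $Q_0\in O(d)$ is nearest to $\mathbb EF$, then (4) gives $\mathbb E\|F-Q_0\|^2\le3\operatorname{Var}_\rho F+4\theta$. For $a\le d$, this proves
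$$\mathrm{Jac}(T)\le C\kappa^{3/2}\sqrt{a/d}.$$
For $a>d$ the same bound follows from $\mathrm{Jac}\le1$. The bound on $\mathrm{Pos}$ is Assumption 2 applied to $\lambda T(z)-Qz$.

**Step 6: Nowhere Density.** Fix $\ell<\ell_d$ and suppose $\mathcal L_0\le\ell$. Integrating $\rho(z+x)\ge\rho(z)e^{-\nabla V(z)\cdot x-L|x|^2/2}$ over $x$ shows that $\rho$ is bounded. By Step 1, both $p$ and $\inf_S|\det F|$ are bounded below in terms of $\ell$ and $d$.

The image of $\rho|_S$ under $T$ therefore has mass bounded below and density bounded above. So $\operatorname{Var}T$ is bounded below, while $\mathbb E\|F\|^2=d\,\mathbb Er\le2d$. This gives the scale-invariant estimate
$$\mathbb E\|J_T\|^2\le C_{\ell,d,\rho}\operatorname{Var}T.$$
All $L^2$ limits of such maps lie in the proper subspace $L^2(\rho)\cap W^{1,2}_{\rm loc}$, which has empty interior. □

### A.3 Proof of Theorem 1(ii)

**Step 1: Approximation by Local Homotheties.** It suffices to approximate a continuous map $f$ that equals the identity outside a compact set. Fix a small $\tau>0$. Choose an open ball $B$ with $\rho(B)>1-\tau$ that contains this compact set and its image.

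For $0<\delta<\tau$, choose finitely many disjoint closed balls $K_j\subset B$ that cover $B$ up to mass $\delta$ and on which $f$ oscillates by less than $\delta$. Let $z_j$ be their centers. Choose distinct points $y_j\in B$, different from all the centers, with $|y_j-f(z_j)|<\delta$.

For small $c>0$ there is a smooth diffeomorphism $g$, equal to the identity outside $B$, with
$$g(z)=y_j+c(z-z_j)\quad\text{on }K_j .$$
To construct it, shrink each ball inside its own neighborhood. Then translate the small balls one at a time along paths avoiding the others, which is possible because $d\ge2$. Taking $\delta$ and $c$ small makes $g$ arbitrarily close to $f$ in $L^2(\rho)$.

**Step 2: Oscillating Shears.** Choose a smooth cutoff $0\le\chi\le1$, supported in the interior of $\bigcup_jK_j$, that equals $1$ with probability at least $1-2\tau$. Choose a smooth periodic function $\psi$ with $|\psi'|\le1$ and with $|\psi'|=1$ outside a fraction $\tau$ of each period. Define
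$$P_i(z)=z+\Lambda h\,\chi(z)\,\psi(z_i/h)\,e_{i+1},\qquad P=P_1\circ\dots\circ P_{d-1},\qquad T=g\circ P .$$
For fixed $\Lambda$ and small $h$, each $P_i$ changes only coordinate $i+1$ and has positive derivative in it. So $P_i$ is a diffeomorphism preserving $\operatorname{supp}\chi$. Moreover $T\to g$ uniformly as $h\to0$.

When $P_i$ acts, coordinate $i$ has not yet changed. Also $(e_{i+1}e_i^\top)(e_{j+1}e_j^\top)=0$ for $i<j$. Hence, uniformly in $z$,
$$J_P=I+\Lambda N+O_\Lambda(h),\qquad N=\chi\sum_{i<d}\psi'(z_i/h)\,e_{i+1}e_i^\top .$$
On $\operatorname{supp}\chi$ we have $J_T=cJ_P$. Elsewhere $N=0$ and $J_T=J_g$ is bounded. So $J_T/(c\Lambda)-N$ is uniformly small if we take $\Lambda$ large and then $h$ small.

**Step 3: The Limiting Loss.** We always have $\|N\|_{\rm op}\le1$. Since $Z_i/h$ equidistributes modulo the period of $\psi$, for small $h$
$$N^\top N=\operatorname{diag}(1,\dots,1,0)$$
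with probability at least $1-(d+2)\tau$. For small $\tau$, the loss is therefore arbitrarily close to that of $r=1-\omega_d^2$, namely
$$\frac{2(d-1)}{d^2(d+2)}\Big/\Big(\frac{d-1}{d}\Big)^2=\ell_d .\qquad\square$$

### A.4 Proof of Theorem 1(iii)

**Step 1: Construction.** Write $z=(t,x)$ with $x\in\mathbb R^k$ and $k=d-1$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\alpha(t)=\phi(t-t_0),\qquad\beta(t)=\phi(t-t_0-1)/\sqrt k,$$
$$\zeta_t(s)=s-\sqrt{(s+\beta)^2+\varepsilon^2}+\sqrt{(s-\beta)^2+\varepsilon^2}.$$
Define $T_\varepsilon(t,x)=(t,y)$ by
$$y=\big((-1)^{k-1}(1-\alpha)x_k,\ \zeta_t(x_1),\dots,\zeta_t(x_{k-1})\big)+\varepsilon\alpha x .$$
For $t\le t_0+1$, the map $x\mapsto y$ is linear with determinant $1-\alpha+(\varepsilon\alpha)^k>0$. For larger $t$ it is triangular with constant diagonal $\varepsilon$. So $T_\varepsilon$ is a diffeomorphism.

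As $\varepsilon\to0$, its Jacobian converges in $L^4(\rho)$ to $J=J_{T_0}$, by dominated convergence. Both $\mathcal L_0$ and $\mathrm{Jac}$ are continuous under this convergence, so it suffices to estimate them for $J$.

**Step 2: Loss.** For $t\le t_0$, $J$ is a signed permutation matrix. For $t>t_0$, it differs from such a matrix in at most two columns, each by a vector of norm at most $C(1+|x_k|)$. By (3),
$$\mathbb E(r-1)^2\le C\,\mathbb P(t>t_0)/d^2.$$
By (1), we can choose $t_0$, depending only on $\tau$, so that $\mathcal L_0\le\tau\ell_d/2$.

**Step 3: Error.** For $i<k$, the $x_i$-column of $J$ is a fixed basis vector, with its sign reversed exactly when $|x_i|<\beta(t)$. This event has probability at least $c_\tau/\sqrt k$ and at most $\mathbb P(|x_i|<1)$. Hence $\operatorname{Var}J\ge c_\tau\sqrt d$, after decreasing $c_\tau$.

If $\lambda\ge1/2$, then $\mathbb E\|\lambda J-Q\|^2\ge\frac14\operatorname{Var}J$. If $\lambda<1/2$, each of these $k-1$ columns contributes at least $1/4$. Dividing by $d$ proves the claim. □

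## B Proof of Theorem 2

**Step 1: Double Centering.** Dilate so that $\sigma=1$, which replaces $C_P$ by $\bar C=C_P/\sigma^2$. We have $\mathbb E|X-X'|^4=4d(d+2)$. By the weighted form of (1), we may rescale $T$ so that
$$\Delta=|T(X)-T(X')|^2-|X-X'|^2$$
satisfies $\mathbb E\Delta^2\le4h^2$, where $h^2=d(d+2)\mathcal L_\sigma$.

In particular $T(z+\xi)\in L^4$ for some $z$. By Cauchy–Schwarz, it lies in $L^2$ for every $z$, locally uniformly. We may therefore define the smooth functions
$$m(z)=\mathbb ET(z+\xi),\qquad A(z)=\mathbb E[T(z+\xi)\xi^\top]=J_m(z).$$
Let $\Gamma(z)=\operatorname{Cov}T(z+\xi)$. The matrix $N=\Gamma-AA^\top\succeq0$ is the covariance of the residual $T(z+\xi)-m-A\xi$.

Given $Z=z$, the points $X$ and $X'$ are independent. Centering $\Delta$ in each of them is an orthogonal projection. It produces $-2K$, where
$$K=(T(X)-m)\cdot(T(X')-m)-\xi\cdot\xi'.$$
Hence $\mathbb EK^2\le h^2$. Expanding the square gives $\mathbb E[K^2\mid Z]=\|\Gamma\|^2-2\|A\|^2+d$, which can be written in two ways:
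$$\mathbb E[K^2\mid Z]=\|\Gamma-I\|^2+2\operatorname{tr}N=\|AA^\top-I\|^2+2\operatorname{tr}(AA^\top N)+\|N\|^2 .$$
All terms are nonnegative, so
$$2\,\mathbb E\operatorname{tr}N\le h^2,\qquad\mathbb E\operatorname{dist}^2(A,O(d))\le h^2 .$$

**Step 2: Global Alignment.** Differentiating the Gaussian kernel gives
$$\partial_lA_{ij}=\mathbb E[T_i(z+\xi)(\xi_j\xi_l-\delta_{jl})].$$
Bessel's inequality for second-order Hermite polynomials yields $\sum_l\|\partial_lA\|^2\le2\operatorname{tr}N$. Thus $\operatorname{Var}A(Z)\le\bar Ch^2$ by Assumption 2. For $Q\in O(d)$ nearest to $\mathbb EA$, it follows that $\mathbb E\|A-Q\|^2\le(3\bar C+2)h^2$.

The law of total variance and Assumption 2 now give
$$\begin{aligned}\operatorname{Var}(T(X)-QX)&=\operatorname{Var}(m(Z)-QZ)+\mathbb E\|A-Q\|^2+\mathbb E\operatorname{tr}N\\&\le(\bar C+1)(3\bar C+2)h^2+\tfrac12h^2\le3(\bar C+1)^2h^2 .\end{aligned}$$
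Dividing by $d$ and undoing the dilation proves the bound.

**Step 3: Optimality.** Let $d=2k$, and let $\rho$ be the product of $k$ copies of $\mathcal N(0,1)\otimes\delta_0$, so that $C_P=1$. Let $T$ act on each coordinate pair by
$$(x,y)\mapsto(1+y)(\cos x,\sin x).$$
The squared output and input distances within one pair are
$$U=(y-y')^2+4(1+y)(1+y')\sin^2\tfrac{x-x'}2,\qquad U_0=(y-y')^2+(x-x')^2 .$$
For small $\sigma$, $\|U-U_0\|_{L^2}\le C\sigma^3$ and $\mathbb EU_0=4\sigma^2$. So $c=\mathbb EU_0/\mathbb EU$ equals $1+O(\sigma)$, and $cU-U_0$ has mean zero and variance at most $C\sigma^6$. The $k$ pairs are independent, so the weighted form of (1) gives $\mathcal L_\sigma\le C\sigma^2/d$. The upper bound in Theorem 2 is therefore at most an absolute constant.

By the formula in Section 3, $\mathrm{Pos}(T)$ does not depend on $k$. As $\sigma\to0$, it tends to
$$\frac12\Big(1-\frac{e^{-1}}{1-e^{-1}}\Big)>\frac15 .$$
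So the two sides of the bound agree up to an absolute factor. □
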